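# A Hidden Scale in Streaming PCA: Exact Limits of Covariance Estimation from Riemannian SGD Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan, Jiang and Na (2026) estimate the limiting covariance of averaged Riemannian stochastic gradient descent (RSGD) from the iterates alone. They prove the rate $n^{-(1-\alpha)/4}$ for step sizes $\gamma n^{-\alpha}$ and test their method on Gaussian streaming principal component analysis (PCA). We determine the best possible accuracy in that model. Although the loss is known and the model is parametric, the rate $n^{-1/2}$ is unattainable, because a rescaling symmetry of the Grassmann gradient hides exactly one scalar parameter. We compute the minimax risk, of order $n^{-(1-\alpha)/2}$, with its exact constant, and attain it with an online estimator from any initial point. We also find the exact trade-off between regret and covariance error over all algorithms that use one Riemannian gradient per observation. Among flag manifolds, only Grassmannians have this obstruction: on all the others, the RSGD iterates yield the rate $n^{-1/2}$.

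## 1 Introduction

We ask how much the iterates of streaming PCA reveal about their own limiting covariance. Let $\xi\sim\mathcal N(0,H)$ in $\mathbb R^p$, where $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ with $\lambda_k>\lambda_{k+1}$. Identify the Grassmann manifold $G_{p,k}$ with the orthogonal projectors of rank $k$. The principal projector $P_\star$ solves

$$\min_{P\in G_{p,k}}F(P):=\mathbb E f(P,\xi),\qquad f(P,\xi)=-\tfrac12\,\xi^\top P\xi. \tag{1}$$

With step sizes $\gamma_n=\gamma n^{-\alpha}$ and $\alpha\in(1/2,1)$, averaged stochastic gradient methods have the limiting covariance $\Sigma=A^{-1}SA^{-1}$. Here $A$ is the Hessian and $S$ is the gradient covariance at the minimizer (Polyak and Juditsky, 1992; Tripuraneni et al., 2018). Guan, Jiang and Na (2026) carried the online batch-means estimator of Zhu et al. (2023) over to manifolds and bounded its expected error by $O(n^{-(1-\alpha)/4})$. They used (1) in all their experiments, and they asked for faster estimators and for lower bounds.

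In Euclidean space, the worst-case rate over a class of objectives is $n^{-(1-\alpha)/2}$ (Ni and Huo, 2026). A worst-case rate does not settle a particular model. For a well-specified likelihood, for instance, $\Sigma=S^{-1}$, and $S$ can be read off the increments. Problem (1) looks equally favorable, since the single matrix $H$ determines both $A$ and $S$. This leads to the following question:

*In Gaussian streaming PCA, how accurately can any procedure recover $\Sigma$ from the RSGD iterates?*

The answer comes from a symmetry. The stochastic gradient at $P$ is $-(P^\perp\xi)(P\xi)^\top$. It is unchanged when $P\xi$ is multiplied by a constant and $P^\perp\xi$ is divided by the same constant. At $P=P_\star$, this operation keeps the data Gaussian and changes the eigengap. The gradients detect the change only to the extent that the iterates miss $P_\star$.

**Main contributions.** Put $\Gamma_n=\sum_{m\le n}\gamma_m\asymp n^{1-\alpha}$ and

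$$J(H)=\sum_{j\le k<i}\frac{(\lambda_i+\lambda_j)^2}{2(\lambda_j-\lambda_i)},\qquad \vartheta(H)=\frac{2\lambda_k\lambda_{k+1}(\lambda_k+\lambda_{k+1})}{(\lambda_k-\lambda_{k+1})^3}. \tag{2}$$

First, let $\mathcal K$ be a compact set of such matrices $H$ that is the closure of its interior. We prove that

$$\inf_T\sup_{H\in\mathcal K}\mathbb E_H\|T-\Sigma(H)\|\sim\sqrt{\frac{2}{\pi\Gamma_n}}\;\max_{H\in\mathcal K}\frac{\vartheta(H)}{\sqrt{J(H)}},$$

where $T$ ranges over all functions of the first $n$ iterates. An online estimator with $O(p^2)$ memory attains this limit. It estimates all but one of the parameters of $H$ at rate $n^{-1/2}$.

Second, we allow any algorithm that uses one Riemannian gradient per observation. If its regret is at most $n^\kappa$ with $0<\kappa<1$, the best mean squared error is of order $n^{-\kappa}$, and we again find the constant. Mean squared error $O(1/n)$ requires linear regret.

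Third, we show that the obstruction persists for smooth non-Gaussian data and disappears on every other flag manifold. Thus, estimating two nested principal subspaces permits a faster covariance rate than estimating one.

### 1.1 Related work

**Covariance estimation for stochastic approximation.** Batch-means estimators for SGD were developed by Chen et al. (2020) and Zhu et al. (2023). Wei et al. (2026) reached $n^{-(1-\alpha)/2}\sqrt{\log n}$ by reducing the bias. The closest work is Ni and Huo (2026). They obtain the minimax order by comparing nearby quadratic objectives, and they observe that information about the Hessian grows like $\Gamma_n$. Belomestny et al. (2026) derive further bounds from that construction. Our exponent agrees with theirs, but these results imply no lower bound for (1) and give no exact constant.

The conflict between converging quickly and learning a slope goes back to Lai and Robbins (1979). Simchi-Levi and Wang (2023) prove a related trade-off for bandits. The scale ambiguity of Kronecker factors, of which our symmetry is an instance, is familiar from matrix normal models (Dutilleul, 1999).

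**Streaming PCA.** RSGD (Bonnabel, 2013) for (1) is the subspace version of the method of Krasulina (1969) and a close relative of that of Oja (1982). Inference for Oja's method with access to the observations is studied by Lunde et al. (2021) and Xu and Li (2026). Chang et al. (2026) use self-normalization to avoid estimating $\Sigma$, so our bounds do not restrict their method. Our auxiliary convergence lemma uses Plücker coordinates, as do Pham et al. (2026), and a noise-driven escape from saddle points in the spirit of Pemantle (1990).

### 1.2 Paper organization

Section 2 describes the model and its symmetry. Section 3 presents the estimator and the minimax theorem. Section 4 treats other algorithms, distributions and manifolds, and Section 5 concludes. All proofs are in the appendices.

### 1.3 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product of matrices. We set $P^\perp=I-P$. Sums and maxima over $i,j$ run over $1\le j\le k<i\le p$. The variable $Z$ is standard normal, and $\mathbb E_m$ denotes expectation given the first $m$ observations.

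Constants $c,C>0$ may depend on $p,k,\gamma,\alpha$ and a compact parameter set $\mathcal K$. We write $X_n=O_L(a_n)$ if $(\mathbb E\|X_n\|^\nu)^{1/\nu}\le C_\nu a_n$ for every $\nu\ge1$. An event holds *with overwhelming probability* if its complement has probability $O(n^{-\nu})$ for every $\nu$. Both notions are uniform over $H\in\mathcal K$ and the initial point.

## 2 Problem formulation and preliminaries

### 2.1 Grassmann geometry and RSGD

The tangent space at $P$ is $\mathrm T_P=\{V\in\mathbb R^{p\times p}:V=P^\perp VP\}$, with the Frobenius inner product. The polar retraction $R_P(V)$ is the projector onto $(I+V)\operatorname{range}(P)$. Taylor's formula for small $V$ and boundedness for large $V$ give

$$R_P(V)=P+V+V^\top+O(\|V\|_F^2),\qquad \|R_P(V)-P\|_F\le C\|V\|_F. \tag{3}$$

Fix $P_0\in G_{p,k}$, $\gamma>0$ and $\alpha\in(1/2,1)$. For independent $\xi_n\sim\mathcal N(0,H)$, RSGD is

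$$P_n=R_{P_{n-1}}(\gamma_nG_n),\qquad G_n=P_{n-1}^\perp\xi_n\xi_n^\top P_{n-1}. \tag{4}$$

The iterates and the gradients determine each other. Indeed, if $X$ and $Y$ are orthonormal basis matrices for $P_{n-1}$ and $P_n$, then

$$\gamma_nG_n=\big(Y(X^\top Y)^{-1}-X\big)X^\top. \tag{5}$$

### 2.2 The limiting covariance

Let $\mathcal H=\{H\succ0:\lambda_k>\lambda_{k+1}\}$, and let $q_1,\dots,q_p$ be orthonormal eigenvectors of $H\in\mathcal H$. On $\mathrm T_{P_\star}$ we have $A[V]=VH-HV$ and $S[V]=HVH$. Hence

$$\Sigma(H)[q_iq_j^\top]=\frac{\lambda_i\lambda_j}{(\lambda_j-\lambda_i)^2}\,q_iq_j^\top. \tag{6}$$

We extend $\Sigma(H)$ by zero on the orthogonal complement of $\mathrm T_{P_\star}$ in $\mathbb R^{p\times p}$. Since $P_\star$ is a smooth function of $H\in\mathcal H$, so is $\Sigma(H)$.

### 2.3 The hidden scale

Write $H_+=P_\star H$ and $H_-=P_\star^\perp H$. Define

$$D_P(t)=e^{t/2}P+e^{-t/2}P^\perp,\qquad H_t=D_{P_\star}(t)HD_{P_\star}(t)=e^tH_++e^{-t}H_-.$$

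For $|t|<\frac12\log(\lambda_k/\lambda_{k+1})$, the matrix $H_t$ lies in $\mathcal H$ and has principal projector $P_\star$. The law of the stochastic gradient at $P_\star$ is the same under every $H_t$. To separate this direction from the others, set

$$u=\operatorname{tr}H_+,\qquad K_+=H_+/u,\qquad K_-=uH_-,\qquad\text{so that}\quad H=uK_++u^{-1}K_-.$$

Along $H_t$, the matrices $K_\pm$ stay fixed and the explained variance $u$ is multiplied by $e^t$.

By (6), the derivative $\dot\Sigma(H)=\frac{d}{dt}\Sigma(H_t)|_{t=0}$ is diagonal, with entries $-2\lambda_i\lambda_j(\lambda_i+\lambda_j)/(\lambda_j-\lambda_i)^3$. The absolute values of the entries of both $\Sigma$ and $\dot\Sigma$ increase with $\lambda_i/\lambda_j$. They are therefore largest at $(j,i)=(k,k+1)$, and

$$\|\dot\Sigma(H)\|=\vartheta(H),\qquad \frac{d}{dt}\|\Sigma(H_t)\|=-\vartheta(H_t). \tag{7}$$

## 3 Optimal covariance estimation from the iterates

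### 3.1 The estimator

The construction has three components.

1. **Invariants.** We estimate $K_\pm$ from the increments:
$$\hat K_{+,n}=\frac{\sum_{m\le n}G_m^\top G_m}{\sum_{m\le n}\|G_m\|_F^2},\qquad \hat K_{-,n}=\frac1n\sum_{m\le n}G_mG_m^\top.$$
We also set $W_n=(\hat K_{+,n}+\hat K_{-,n}+n^{-1}I)^{-1/2}$.

2. **Spread of the iterates.** Let $m'$ be the largest power of two not exceeding $m$. Define the two scalars
$$U_{\pm,n}=\sum_{m=1}^n\big\|W_{m'}P_m^\perp\hat K_{\pm,m'}P_mW_{m'}\big\|_F^2.$$

3. **Scale.** Let $\hat u_n$ be the positive solution $v$ of
$$v^2U_{+,n}-v^{-2}U_{-,n}=\frac{\Gamma_n}{2}\Big((p-k)v+\frac{k\operatorname{tr}\hat K_{-,n}}{v}\Big). \tag{8}$$
If $U_{+,n}>0$, then (8) is equivalent to a quartic with one sign change, so this solution exists and is unique. Otherwise set $\hat u_n=1$.

Put $\hat H_n=\hat u_n\hat K_{+,n}+\hat u_n^{-1}\hat K_{-,n}$. The estimator is $\hat\Sigma_n=\Sigma(\hat H_n)$ if $\hat H_n\in\mathcal H$ and $\|\Sigma(\hat H_n)\|\le n$, and $\hat\Sigma_n=0$ otherwise.

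### 3.2 Online implementation

Each step recovers $G_n$ by (5) and updates two $p\times p$ sums and the scalars $U_{\pm,n}$ and $\Gamma_n$. This takes $O(p^2k)$ operations and $O(p^2)$ memory. The frozen matrices are refreshed when $n$ is a power of two. When an estimate is needed, one eigendecomposition of $\hat H_n$ gives it through (6). The method has no tuning parameter and does not use the final sample size.

### 3.3 Minimax risk

**Theorem 3.1 (Lower bound).** *Let $H\in\mathcal H$ and $\nu\ge1$. For any possibly randomized estimators $T_n$ based on $P_0,\dots,P_n$,*

$$\lim_{h\to\infty}\liminf_{n\to\infty}\sup_{|t|\le h\Gamma_n^{-1/2}}\Gamma_n^{\nu/2}\,\mathbb E_{H_t}\|T_n-\Sigma(H_t)\|^\nu\ \ge\ \mathbb E|Z|^\nu\Big(\frac{\vartheta(H)}{\sqrt{J(H)}}\Big)^\nu.$$

The estimators in this theorem may know $P_\star$, $K_+$ and $K_-$. Only the scalar $u$ is unknown to them.

**Theorem 3.2 (Attainment).** *Let $\mathcal K\subset\mathcal H$ be compact. Then $\hat K_{\pm,n}-K_\pm=O_L(n^{-1/2})$. For each $H\in\mathcal K$,*

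$$\Gamma_n^{1/2}\big(\hat\Sigma_n-\Sigma(H)\big)\xrightarrow{\ d\ }J(H)^{-1/2}\,Z\,\dot\Sigma(H).$$

*For every $\nu\ge1$, the quantity $\Gamma_n^{\nu/2}\mathbb E_H\|\hat\Sigma_n-\Sigma(H)\|^\nu$ converges to the right side in Theorem 3.1, uniformly over $H\in\mathcal K$ and $P_0$.*

We do not assume that the iterates stay near $P_\star$. Applying Theorem 3.1 at interior points of $\mathcal K$ and using the continuity of $\vartheta/\sqrt J$ gives the minimax risk.

**Corollary 3.3 (Exact minimax risk).** *If the compact set $\mathcal K\subset\mathcal H$ is the closure of its nonempty interior, then for every $\nu\ge1$,*

$$\lim_{n\to\infty}\Gamma_n^{\nu/2}\inf_{T_n}\sup_{H\in\mathcal K}\mathbb E_H\|T_n-\Sigma(H)\|^\nu=\mathbb E|Z|^\nu\max_{H\in\mathcal K}\Big(\frac{\vartheta(H)}{\sqrt{J(H)}}\Big)^\nu.$$

In this model, the exponent $(1-\alpha)/4$ of Guan, Jiang and Na can therefore be doubled, and it cannot be improved further.

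Every tangent direction carries information about the same scalar. Indeed, $J(H)\ge d\lambda_k/2$ with $d=k(p-k)$. For fixed $\lambda_k$ and $\lambda_{k+1}$, the limiting constant is thus $O(d^{-1/2})$, so it *decreases* to zero as the dimension grows.

As an illustration, take their experiment on $G_{3,1}$, with $\gamma_n=0.5n^{-0.505}$ and $n=3\times10^5$, so that $\Gamma_n\approx519$. The leading term of the optimal expected error is about 8% of $\|\Sigma\|$ for eigenvalues $(2,1,0.5)$. It is about 18% for eigenvalues $(1.25,1,0.5)$.

**Remark 3.4.** Guan, Jiang and Na compare operators after parallel transport to $\mathrm T_{P_\star}$. The results above also hold with that convention. The lower bound uses only the difference between $\|T_n\|$ and $\|\Sigma\|$, which isometries preserve. For the upper bound, (21) below shows that the principal projector of $\hat H_n$ has error of order $n^{-1/2}$. Transport therefore changes $\hat\Sigma_n$ by a negligible amount.

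### 3.4 Proof strategy

The likelihood of the iterates is awkward, so we replace each observation by $\eta_n=D_{P_{n-1}}(-t)\xi_n$. This undoes the rescaling along the current iterate and leaves the gradient unchanged. The iterates are then the same function of $(\eta_n)$ for every $t$.

Given the past, $\eta_n$ is Gaussian, and its Fisher information about $t$ is of order $\|P_{n-1}-P_\star\|_F^2$. The coordinate of $P_n$ along $q_iq_j^\top$ has mean square close to $\gamma_n\lambda_i\lambda_j/(2(\lambda_j-\lambda_i))$. Summing gives the total information $J\Gamma_n$. Equation (8) agrees to first order with the likelihood equation of this richer experiment, which is why the two bounds meet.

## 4 Other algorithms, distributions and manifolds

### 4.1 The price of the scale in regret

A *strategy* chooses each query $P_{m-1}$ as a measurable function of an independent random seed and $G_1,\dots,G_{m-1}$. It then receives $G_m=P_{m-1}^\perp\xi_m\xi_m^\top P_{m-1}$ for a fresh observation $\xi_m$. An estimator may use the seed and all gradients. This covers arbitrary retractions, step sizes, momentum and mini-batches. It excludes evaluating one observation at two points.

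Let $r_H(P)=F(P)-F(P_\star)$, and let $\mathcal R_n(H)=\mathbb E_H\sum_{m=1}^nr_H(P_{m-1})$ be the regret. Define

$$\rho_{ij}=\frac{2(\lambda_i+\lambda_j)^2}{\lambda_i\lambda_j(\lambda_j-\lambda_i)},\qquad \rho(H)=\max_{i,j}\rho_{ij}.$$

**Theorem 4.1 (Exact trade-off).**

*(a) Let $H\in\mathcal H$ and $0<h<\frac12\log(\lambda_k/\lambda_{k+1})$. For every $n$, every strategy and every estimator $T$,*

$$\sup_{|t|\le h}\mathbb E_{H_t}\|T-\Sigma(H_t)\|^2\ge\frac{\min_{|t|\le h}\vartheta(H_t)^2}{\sup_{|t|\le h}\rho(H_t)\mathcal R_n(H_t)+\pi^2/h^2}.$$

*(b) Let $\mathcal K$ be as in Corollary 3.3 and let $\kappa\in(0,1)$. Then*

$$\lim_{n\to\infty}n^\kappa\,\inf\,\sup_{H\in\mathcal K}\mathbb E_H\|T-\Sigma(H)\|^2=\max_{H\in\mathcal K}\frac{\vartheta(H)^2}{\rho(H)},$$

*where the infimum is over all estimators and all $n$-step strategies with $\sup_{H\in\mathcal K}\mathcal R_n(H)\le n^\kappa$.*

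For RSGD, Lemmas A.1 and C.2 give $\mathcal R_n\sim\frac14\Gamma_n\sum_{i,j}\lambda_i\lambda_j$. The product of its regret and the mean squared error of $\hat\Sigma_n$ therefore tends to $\vartheta^2/\bar\rho$, where $\bar\rho$ is the average of the $\rho_{ij}$ with weights $\lambda_i\lambda_j$. If $H$ has only two distinct eigenvalues, then $\bar\rho=\rho$, and RSGD attains the best constant available to any strategy.

The order of the lower bound does not depend on Gaussianity.

**Proposition 4.2.** *Let $\xi^0$ have finite fourth moments, second-moment matrix $H\in\mathcal H$, and a positive $C^1$ density $\varphi$ with $\mathbb E\|\xi^0\|^2\|\nabla\log\varphi(\xi^0)\|^2<\infty$. Let $\Sigma_t$ and $\mathcal R_n(t)$ be the covariance $A^{-1}SA^{-1}$ and the regret for observations distributed as $D_{P_\star}(t)\xi^0$. There are $h,c>0$, depending only on $\varphi$ and $k$, such that every strategy and estimator satisfy*

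$$\sup_{|t|\le h}\mathbb E_t\|T-\Sigma_t\|^2\ge\frac{c}{1+\sup_{|t|\le h}\mathcal R_n(t)}\qquad\text{for all }n.$$

### 4.2 When the scale becomes visible

A flag manifold consists of the tuples $(P^1,\dots,P^s)$ of mutually orthogonal projectors with fixed positive ranks and sum $I$. Nested principal subspaces are estimated with the loss $-\frac12\sum_ac_a\xi^\top P^a\xi$, where $c_1>\dots>c_s$ are known. The case $s=2$ is (1), up to an affine change of the loss.

**Proposition 4.3.** *Let $\xi_n\sim\mathcal N(0,H)$ with $H\in\mathcal H$. Each of the following suffices to estimate $H$, and hence $\Sigma(H)$ and every other smooth function of $H$, with error $O_{\mathbb P}(n^{-1/2})$:*

*(a) the RSGD iterates on a flag manifold with $s\ge3$, for any smooth retraction;*

*(b) the basis matrices of Oja's method with Gram–Schmidt orthonormalization, when $k\ge2$;*

*(c) the iterates (4) together with the single number $\sum_{m\le n}f(P_{m-1},\xi_m)$.*

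## 5 Conclusion and future directions

In Gaussian streaming PCA, the whole gap between the rates $n^{-(1-\alpha)/2}$ and $n^{-1/2}$ is due to the explained variance. We found the exact cost of learning this scalar, both from the RSGD iterates and from arbitrary gradient queries. When loss values are available, storing their running sum removes that cost.

Our limits hold for fixed $p$, and it remains open how large $n$ must be before the factor $d^{-1/2}$ appears. For non-Gaussian data we have proved only the lower bound in Proposition 4.2. The exact constant for such data is also open.

## Disclosure of AI usage

This paper, including its proofs, was written by an AI system. The numbers in Section 3.3 are evaluations of the limiting formula, and no simulations were run.

## References

- Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
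- Bonnabel, S. (2013). Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automat. Control* 58.
- Chang, X., Hu, Q. and Liu, Y. (2026). Self-normalized inference from Riemannian stochastic gradient paths. arXiv:2611.01035.
- Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48.
- Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Guan, J., Jiang, L. and Na, S. (2026). Online covariance estimation for averaged stochastic gradient descent on Riemannian manifolds. arXiv:2610.33419.
- Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.* 1.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
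- Krasulina, T. P. (1969). The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix. *USSR Comput. Math. Math. Phys.* 9.
- Lai, T. L. and Robbins, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* 7.
- Lunde, R., Sarkar, P. and Ward, R. (2021). Bootstrapping the error of Oja's algorithm. *NeurIPS*.
- Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814.
- Oja, E. (1982). Simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15.
- Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.
- Pham, T., Rinaldo, A. and Sarkar, P. (2026). Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332.
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
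- Simchi-Levi, D. and Wang, C. (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*.
- Tripuraneni, N., Flammarion, N., Bach, F. and Jordan, M. I. (2018). Averaging stochastic gradient descent on Riemannian manifolds. *COLT*.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wei, Z., Zhu, W., Lyu, J. and Wu, W. B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.
- Xu, H. and Li, H. (2026). Inference and uncertainty quantification for streaming $r$-PCA. arXiv:2608.18374.
- Zhu, W., Chen, X. and Wu, W. B. (2023). Online covariance matrix estimation in stochastic gradient descent. *J. Amer. Statist. Assoc.* 118.

## Appendix A. Technical lemmas

We use the following standard results.

**Martingale bounds** (Hall and Heyde, 1980). For martingale differences $d_m$ and $\nu\ge2$, Burkholder's inequality gives
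$$\Big\|\sup_n\Big|\sum_{m\le n}d_m\Big|\Big\|_{L^\nu}\le C_\nu\Big(\sum_m\|d_m\|_{L^\nu}^2\Big)^{1/2}.$$
The row sums of a martingale difference array converge to $\mathcal N(0,1)$ if the sum of conditional variances tends to one in probability and the sum of fourth moments tends to zero.

**Local asymptotic minimax theorem** (Hájek, 1972; van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, under $Q_0^n$ and for every $h\in\mathbb R$,
$$\log\frac{dQ^n_{h/\sqrt{\Gamma_n}}}{dQ^n_0}=hS_n-\tfrac12h^2J+o_{\mathbb P}(1),\qquad S_n\xrightarrow{d}\mathcal N(0,J),\quad J>0.$$
Let $\psi$ be a real function that is differentiable at $0$. Then all estimators $\hat\psi_n$ satisfy
$$\lim_{h\to\infty}\liminf_n\sup_{|t|\le h/\sqrt{\Gamma_n}}\Gamma_n^{\nu/2}\,\mathbb E_{Q_t^n}|\hat\psi_n-\psi(t)|^\nu\ge\mathbb E|\psi'(0)J^{-1/2}Z|^\nu.$$

**Van Trees inequality** (Gill and Levit, 1995, with prior density $h^{-1}\cos^2(\pi t/2h)$). Let $(Q_t)_{|t|\le h}$ have positive densities that are $C^1$ in $t$, with centered scores of variance $\mathcal I(t)$. If $\psi$ is $C^1$ and monotone, then all estimators satisfy
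$$\sup_t\mathbb E_{Q_t}(\hat\psi-\psi(t))^2\ge\frac{\min_t\psi'(t)^2}{\sup_t\mathcal I(t)+\pi^2/h^2}.$$

For $P\in G_{p,k}$, write $E=P-P_\star$, $\Delta=P_\star^\perp PP_\star$ and $\Delta^{ij}=q_i^\top Pq_j$. Define

$$\iota_H(P)=\|E\|_F^2+\operatorname{tr}(H^{-1}EHE).$$

**Lemma A.1.** *The following hold uniformly over $P\in G_{p,k}$ and $H\in\mathcal K$.*

*(i) $\|E-\Delta-\Delta^\top\|_F\le\|E\|_F^2$. If $B$ commutes with $P_\star$, then $P^\perp BP=B\Delta-\Delta B+O(\|B\|\|E\|_F^2)$.*

*(ii) $r_H(P)\asymp\|E\|_F^2$, and*
$$r_H(P)=\tfrac12\sum_{i,j}(\lambda_j-\lambda_i)(\Delta^{ij})^2+O(\|E\|_F^4),\qquad \iota_H(P)=\sum_{i,j}\frac{(\lambda_i+\lambda_j)^2}{\lambda_i\lambda_j}(\Delta^{ij})^2+O(\|E\|_F^4).$$

*(iii) $\iota_H(P)\le\rho(H)\,r_H(P)$.*

*Proof.* The identity $P^2=P$ gives $E^2=E-P_\star E-EP_\star$. Hence

$$P_\star EP_\star=-P_\star E^2P_\star,\qquad P_\star^\perp EP_\star^\perp=P_\star^\perp E^2P_\star^\perp. \tag{9}$$

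This proves the first claim in (i). The second follows from $P^\perp BP=BP_\star^\perp E-EP_\star B-EBE$.

Let $E_{ab}=q_a^\top Eq_b$ and $\bar\lambda=(\lambda_k+\lambda_{k+1})/2$. Using $\operatorname{tr}E=0$ and then (9), we obtain

$$r_H(P)=-\tfrac12\sum_{a=1}^p(\lambda_a-\bar\lambda)E_{aa}=\tfrac14\sum_{a,b=1}^p\big(|\lambda_a-\bar\lambda|+|\lambda_b-\bar\lambda|\big)E_{ab}^2.$$

By symmetry of $E$, we also have

$$\iota_H(P)=\tfrac12\sum_{a,b=1}^p\frac{(\lambda_a+\lambda_b)^2}{\lambda_a\lambda_b}E_{ab}^2.$$

These formulas and (i) prove (ii).

For (iii), consider the ratio of the coefficient of $E_{ab}^2$ in $\iota_H$ to its coefficient in $r_H$. If $\lambda_a$ and $\lambda_b$ lie on opposite sides of $\bar\lambda$, this ratio is one of the $\rho_{ij}$. If they lie on the same side, replace the one closer to $\bar\lambda$ by the nearest eigenvalue on the other side. This does not increase its distance from $\bar\lambda$, and it moves $\lambda_a/\lambda_b$ away from one. The ratio of coefficients can therefore only increase, so it is at most $\rho(H)$. ∎

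## Appendix B. The rescaled experiment

Abbreviate $D_\star=D_{P_\star}$. Fix a strategy, and let $\xi_m=D_\star(t)\xi_m^0$, where the $\xi_m^0$ are independent with a positive $C^1$ density $\varphi$. Let $Q_t^n$ be the joint law of the seed and the vectors $\eta_m=D_{P_{m-1}}(-t)\xi_m$, $m\le n$.

**Lemma B.1.** *The queries and gradients up to time $n$ are functions of the seed and $\eta_1,\dots,\eta_n$ that do not depend on $t$. Write $P=P_{m-1}$, $E=P-P_\star$ and $\sigma=2\sinh(t/2)$. Given the past, $\eta_m$ has density $\varphi(N_t\eta)$, where*

$$N_t=D_\star(-t)D_P(t)=I+\sigma D_\star(-t)E. \tag{10}$$

*Its score is*

$$\big\langle\nabla\log\varphi(\xi_m^0),\,D_\star(-t)ED_\star(t)\xi_m^0\big\rangle. \tag{11}$$

*If $\varphi$ is the $\mathcal N(0,H)$ density, this score has conditional mean zero and conditional variance $\iota_{H_t}(P)$.*

*Proof.* We have $P\eta_m=e^{-t/2}P\xi_m$ and $P^\perp\eta_m=e^{t/2}P^\perp\xi_m$. Thus $G_m=P^\perp\eta_m\eta_m^\top P$, and the first claim follows by induction.

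Next, $\xi_m^0=N_t\eta_m$. Since $P$ and $P_\star$ have the same rank, $\det N_t=1$, which gives the density. The second equality in (10) follows from $D_P(t)=D_\star(t)+\sigma E$. Since $\partial_tD_P(t)=(P-\frac12I)D_P(t)$, we have $\partial_tN_t=D_\star(-t)ED_P(t)$. This gives (11).

In the Gaussian case, (11) equals $-\xi_m^\top H_t^{-1}E\xi_m$ with $\xi_m\sim\mathcal N(0,H_t)$. Its mean is $-\operatorname{tr}E=0$. By Isserlis' formula, its variance is $\operatorname{tr}E^2+\operatorname{tr}(H_t^{-1}EH_tE)$. ∎

## Appendix C. Algorithmic estimates

In Appendices C and D, $P_n$ follows (4). We write $E_n$, $\Delta_n$ and $r_n$ for the values of $E$, $\Delta$ and $r_H$ at $P_n$.

**Lemma C.1.** *$E_n=O_L(\gamma_n^{1/2})$.*

*Proof.* By Lemma A.1, we can fix $\delta>0$ such that

$$\|P^\perp HP\|_F^2\asymp r_H(P)\qquad\text{whenever }r_H(P)\le2\delta. \tag{12}$$

We show that the iterates enter this region and stay there with overwhelming probability, and then bound the moments locally.

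*Step 1: an expanding coordinate.* For an orthonormal basis $x_1,\dots,x_k$ of $\operatorname{range}(P)$, let $\omega=x_1\wedge\dots\wedge x_k$. A matrix $B$ acts on $\bigwedge^k\mathbb R^p$ by
$$L_B(v_1\wedge\dots\wedge v_k)=\sum_av_1\wedge\dots\wedge Bv_a\wedge\dots\wedge v_k.$$
The map $V\mapsto L_V\omega$ is an isometry from $\mathrm T_P$ onto a subspace $\mathcal V_P$ orthogonal to $\omega$. The operator $L_H$ is symmetric. With $\phi(P)=\operatorname{tr}(HP)$, it satisfies

$$L_H\omega=\phi(P)\,\omega+L_{P^\perp HP}\,\omega. \tag{13}$$

If $P\ne P_\star$, some unit vector $v\in\operatorname{span}(\omega)\oplus\mathcal V_P$ satisfies $\langle v,L_Hv\rangle>\phi(P)$. When $P^\perp HP\neq0$, we obtain $v$ by tilting $\omega$ toward the last term of (13). Otherwise, $\operatorname{range}(P)$ is spanned by eigenvectors of $H$, and we exchange one of them for an outside eigenvector with a larger eigenvalue.

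By compactness, there is $\varepsilon>0$ such that $v$ can be chosen with $\langle v,L_Hv\rangle\ge\phi(P)+3\varepsilon$ whenever $H\in\mathcal K$ and $r_H(P)\ge\delta$. The squared norm of the part of $v$ on eigenvalues at least $\phi(P)+2\varepsilon$ is then at least $\varepsilon/\|L_H\|$. Hence $L_H$ has a unit eigenvector $w$, with eigenvalue $\mu$, such that

$$\mu\ge\phi(P)+2\varepsilon,\qquad \langle w,\omega\rangle^2+\beta(P)\ge c_1. \tag{14}$$

Here $c_1>0$ is a uniform constant, and $\beta(P)$ is the squared norm of the projection of $w$ onto $\mathcal V_P$. For fixed $w$, the function $\beta$ is Lipschitz, with a constant independent of $w$.

*Step 2: progress with constant probability.* Let $n$ be large, $l\in[n/4,n/2]$ and $\ell_n=\lceil n^\alpha\log^2n\rceil$. Condition on the past at time $l$, suppose that $r_l\ge\delta$, and choose $w$ by (14) at $P_l$. Write $\phi_m=\phi(P_m)$. We claim that, with probability at least a constant $c_0>0$, we have $\phi_m\ge\phi_l+\varepsilon$ for some $m\in(l,l+\ell_n]$.

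Since $G_m$ has rank one, the signs of the $\omega_m$ can be chosen so that
$$\omega_m=\frac{\omega_{m-1}+\gamma_mL_{G_m}\omega_{m-1}}{(1+\gamma_m^2\|G_m\|_F^2)^{1/2}}.$$
By (13), the coordinate $z_m=\langle w,\omega_m\rangle$ obeys

$$z_m=\big(1+\gamma_m(\mu-\phi_{m-1})\big)z_{m-1}+\gamma_m\chi_m+O(\gamma_m^2\|\xi_m\|^4).$$

Here $\chi_m=\xi_m^\top V\xi_m-\operatorname{tr}(VH)$, where $V\in\mathrm T_{P_{m-1}}$ corresponds to the projection of $w$ onto $\mathcal V_{P_{m-1}}$. The $\chi_m$ are martingale differences with bounded conditional moments. Since $V^2=0$,

$$\mathbb E_{m-1}\chi_m^2=\tfrac12\|H^{1/2}(V+V^\top)H^{1/2}\|_F^2\ge\lambda_p^2\,\beta(P_{m-1}).$$

Let $\tau$ be the first $m>l$ with $\phi_m\ge\phi_l+\varepsilon$, capped at $l+\ell_n$. The product $\pi_m=\prod_{a=l+1}^m(1+\gamma_a(\mu-\phi_{a-1}))$ is predictable. For $m\le\tau$, it lies between $e^{c\gamma_n(m-l)}$ and $e^{C\gamma_n(m-l)}$. Dividing the recursion by $\pi_m$ and summing gives

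$$\frac{z_\tau}{\pi_\tau}=Y+Y',\qquad Y=z_l+\sum_{m=l+1}^{\tau}\frac{\gamma_m\chi_m}{\pi_m},\qquad \mathbb E_l|Y'|\le C\gamma_n.$$

Burkholder's inequality gives $\mathbb E_lY^4\le C(z_l^2+\gamma_n)^2$. We also have $\mathbb E_lY^2\ge c(z_l^2+\gamma_n)$. This is immediate if $z_l^2\ge c_1/2$. Otherwise $\beta(P_l)\ge c_1/2$. By (3) and Markov's inequality, there is then a constant $c_2>0$ such that, with probability at least $1/2$, both $\beta\ge c_1/4$ and $\phi<\phi_l+\varepsilon$ hold for the next $\lfloor c_2/\gamma_n\rfloor$ steps. These steps contribute at least $c\gamma_n$ to the variance of $Y$.

By the Paley–Zygmund inequality, $|Y|\ge c\gamma_n^{1/2}$ with probability bounded away from zero. Since $\mathbb E_l|Y'|\le C\gamma_n$, the same holds for $|z_\tau|/\pi_\tau$. If $\phi$ has not increased by $\varepsilon$, however, then $\tau=l+\ell_n$ and $|z_\tau|/\pi_\tau\le e^{-c\log^2n}=o(\gamma_n^{1/2})$. This proves the claim.

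*Step 3: entering and staying.* Fix an integer $N$ with $N\varepsilon>\sup\phi$. By Step 2 and the strong Markov property, each stretch of $N\ell_n$ steps in $[n/4,n/2]$ visits $\{r_H<\delta\}$ with conditional probability at least $c_0^N$. There are at least $cn^{1-\alpha}/\log^2n$ disjoint stretches, so a visit occurs with overwhelming probability.

By (3),

$$r_m=r_{m-1}-\gamma_m\langle P_{m-1}^\perp HP_{m-1},G_m\rangle+O(\gamma_m^2\|\xi_m\|^4). \tag{15}$$

The inner product has conditional mean $\|P_{m-1}^\perp HP_{m-1}\|_F^2\ge0$. Since $\sum_{m\ge n/4}\gamma_m^2=O(n^{1-2\alpha})$, Burkholder's inequality yields
$$\sup_{n/4\le l\le m}(r_m-r_l)=O_L(n^{1/2-\alpha}).$$
Thus, with overwhelming probability, $r_m\le2\delta$ for all $m\ge n/2$.

*Step 4: local moments.* Let $\nu\ge1$ be an integer. On $\{r_{m-1}\le2\delta\}$, the binomial theorem with (12) and (15), followed by Young's inequality, gives

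$$\mathbb E_{m-1}r_m^\nu\le(1-2c\gamma_m)r_{m-1}^\nu+C_\nu\gamma_m^2(r_{m-1}^{\nu-1}+\gamma_m^{2\nu-2})\le(1-c\gamma_m)r_{m-1}^\nu+C_\nu\gamma_m^{\nu+1}.$$

Multiply by the indicator that $r_a\le2\delta$ for all $\lceil n/2\rceil\le a<m$, take expectations, and iterate up to $m=n$. Step 3 controls the complementary event. We obtain $\mathbb Er_n^\nu\le C_\nu\gamma_n^\nu$, and Lemma A.1(ii) completes the proof. ∎

Let $\zeta_m=P_\star^\perp\xi_m\xi_m^\top P_\star$. Its coordinates $\zeta_m^{ij}=(q_i^\top\xi_m)(q_j^\top\xi_m)$ are centered and uncorrelated, with variances $\lambda_i\lambda_j$. Define

$$M_n=\sum_{m=1}^n\sum_{i,j}\frac{\lambda_i+\lambda_j}{\lambda_i\lambda_j}\Delta_{m-1}^{ij}\zeta_m^{ij},\qquad b_n=\log(n+1)+\sum_{m\le n}\gamma_m^{3/2}.$$

Since $\alpha>1/2$, we have $b_n=o(\Gamma_n^{1/2})$.

**Lemma C.2.**

*(i) $\sum_{m\le n}\Delta_m=O_L(n^{1/2})$ and $\sum_{m\le n}E_m=O_L(n^{1/2})$.*

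*(ii) For $j\le k<i$,*

$$(\lambda_j-\lambda_i)\sum_{m=1}^n(\Delta_m^{ij})^2=\tfrac12\lambda_i\lambda_j\Gamma_n+\sum_{m=1}^n\Delta_{m-1}^{ij}\zeta_m^{ij}+O_L(b_n), \tag{16}$$

*and the martingale on the right is $O_L(\Gamma_n^{1/2})$.*

*(iii) $M_n/\sqrt{J(H)\Gamma_n}$ converges to $Z$ in distribution and in all absolute moments, uniformly over $H\in\mathcal K$ and $P_0$.*

*Proof.* We have $\mathbb E_{m-1}G_m=P_{m-1}^\perp HP_{m-1}$ and $\|G_m-\zeta_m\|_F\le C\|E_{m-1}\|_F\|\xi_m\|^2$. Equation (3) and Lemmas A.1 and C.1 therefore give

$$\Delta_m-\Delta_{m-1}=\gamma_m\big(-A[\Delta_{m-1}]+\zeta_m+d_m+e_m\big), \tag{17}$$

where $d_m=O_L(\gamma_m^{1/2})$ is a martingale difference and $e_m=O_L(\gamma_m)$.

For (i), divide (17) by $\gamma_m$ and sum. Summation by parts, with $\gamma_{m+1}^{-1}-\gamma_m^{-1}=O(m^{\alpha-1})$, bounds the left side by $O_L(n^{\alpha/2})$. Hence
$$A\Big[\sum_{m\le n}\Delta_{m-1}\Big]=\sum_{m\le n}\zeta_m+O_L(n^{\alpha/2}+n^{1-\alpha}).$$
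This proves the first bound. The second follows from Lemma A.1(i), since $\Gamma_n=O(n^{1/2})$.

For (ii), write $x_m=\Delta_m^{ij}$. By (17),

$$\frac{x_m^2-x_{m-1}^2}{2\gamma_m}=-(\lambda_j-\lambda_i)x_{m-1}^2+x_{m-1}(\zeta_m^{ij}+d_m^{ij})+\tfrac12\gamma_m(\zeta_m^{ij})^2+O_L(\gamma_m^{3/2}).$$

The left side sums by parts to $O_L(\log(n+1))$. Since $\sum\gamma_m^2<\infty$, the martingales $\sum x_{m-1}d_m^{ij}$ and $\sum\gamma_m((\zeta_m^{ij})^2-\lambda_i\lambda_j)$ are $O_L(1)$. This proves (16). Burkholder's inequality bounds the remaining martingale.

For (iii), equation (16) shows that the conditional variances of $M_n$ sum to

$$\sum_{m=1}^n\sum_{i,j}\frac{(\lambda_i+\lambda_j)^2}{\lambda_i\lambda_j}(\Delta_{m-1}^{ij})^2=J(H)\Gamma_n+O_L(\Gamma_n^{1/2}). \tag{18}$$

The fourth moments of its increments have a bounded sum. The martingale central limit theorem therefore applies along any sequence of parameters in $\mathcal K$ and initial points. The moments converge because $M_n=O_L(\Gamma_n^{1/2})$. ∎

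## Appendix D. Proofs of Theorems 3.1 and 3.2

### D.1 Proof of Theorem 3.1

By Lemma B.1, $T_n$ is an estimator in the experiment $(Q_t^n)$. Under $Q_0^n$ we have $\eta_m=\xi_m$. By (10), the $m$th term of $\log(dQ_t^n/dQ_0^n)$ is

$$-\sigma\,\xi_m^\top H^{-1}D_\star(-t)E\xi_m-\tfrac12\sigma^2\,\xi_m^\top EH_t^{-1}E\xi_m,\qquad E=E_{m-1}.$$

Since $D_\star(-t)=e^{t/2}I-\sigma P_\star$ and $\operatorname{tr}(P_\star E)=-\frac12\|E\|_F^2$, its conditional mean is

$$-\tfrac12\sigma^2\big(\|E\|_F^2+\operatorname{tr}(H_t^{-1}EHE)\big)=-\tfrac12t^2\iota_H(P_{m-1})+O(|t|^3\|E\|_F^2).$$

By Lemma A.1(i), its centered part is $-t(M_m-M_{m-1})$ plus a martingale difference with conditional $L^2$ norm $O(t^2\|E\|_F+|t|\|E\|_F^2)$.

Take $t=h\Gamma_n^{-1/2}$ and sum over $m\le n$. By Lemma C.1, the remainders total
$$O_{\mathbb P}\big(|t|^3\Gamma_n+t^2\Gamma_n^{1/2}+|t|\big)=o_{\mathbb P}(1).$$
Lemma A.1(ii) and (18) now give

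$$\log\frac{dQ_t^n}{dQ_0^n}=-h\,\Gamma_n^{-1/2}M_n-\tfrac12h^2J(H)+o_{\mathbb P}(1).$$

By Lemma C.2(iii), the local asymptotic minimax theorem applies. Take $\psi(t)=\|\Sigma(H_t)\|$ and $\hat\psi_n=\|T_n\|$. Since $\|T_n-\Sigma(H_t)\|\ge|\hat\psi_n-\psi(t)|$, the result follows from (7). ∎

### D.2 Proof of Theorem 3.2

**The invariants.** The conditional means of $G_m^\top G_m$ and $G_mG_m^\top$ are polynomials in $P_{m-1}$. Since $P_\star\xi$ and $P_\star^\perp\xi$ are independent, their values at $P_\star$ are $\operatorname{tr}(H_-)H_+$ and $uH_-$.

Expand these polynomials around $P_\star$ and sum over $m\le n$. The linear terms are $O_L(n^{1/2})$ by Lemma C.2(i), and the remainders are $O_L(\Gamma_n)$. The martingale parts are $O_L(n^{1/2})$. With $W=(K_++K_-)^{-1/2}$, it follows that

$$\hat K_{\pm,n}-K_\pm=O_L(n^{-1/2}),\qquad W_n-W=O_L(n^{-1/2}). \tag{19}$$

Here the normalization of $\hat K_{+,n}$ and the inverse square root are Lipschitz on an event of overwhelming probability. On its complement we use $\|\hat K_{+,n}\|\le1$ and $\|W_n\|\le n^{1/2}$.

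**The spread.** Fix a sign, and write $K=K_\pm$ and $B_{m'}=P_\star^\perp(\hat K_{\pm,m'}-K)P_\star$. Lemmas A.1 and C.1 and (19) give

$$W_{m'}P_m^\perp\hat K_{\pm,m'}P_mW_{m'}=W(K\Delta_m-\Delta_mK)W+WB_{m'}W+O_L(\gamma_m).$$

The squared Frobenius norm of this matrix is

$$\|W(K\Delta_m-\Delta_mK)W\|_F^2+2\big\langle W(K\Delta_m-\Delta_mK)W,\,WB_{m'}W\big\rangle+O_L(m^{-1}+\gamma_m^{3/2}).$$

The matrix $B_{m'}$ is constant on each dyadic block. By Lemma C.2(i), (19) and Hölder's inequality, the middle term sums to $O_L(1)$ on each complete or partial block. There are $O(\log(n+1))$ blocks. Evaluating the first term in the eigenbasis gives

$$\begin{aligned}u^2U_{+,n}&=\sum_{m\le n}\sum_{i,j}\frac{\lambda_j}{\lambda_i}(\Delta_m^{ij})^2+O_L(b_n),\\ u^{-2}U_{-,n}&=\sum_{m\le n}\sum_{i,j}\frac{\lambda_i}{\lambda_j}(\Delta_m^{ij})^2+O_L(b_n).\end{aligned} \tag{20}$$

**The scale.** Let $\Psi_n(t)$ be the left side of (8) minus the right side, evaluated at $v=ue^t$ and divided by $\Gamma_n$. Define

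$$\Psi(t)=\sum_{i,j}\left(\frac{e^{2t}\lambda_j^2-e^{-2t}\lambda_i^2}{2(\lambda_j-\lambda_i)}-\frac{e^t\lambda_j+e^{-t}\lambda_i}{2}\right).$$

Then $\Psi(0)=0$ and $\Psi'(0)=J(H)$. By (16), (19) and (20), $\Psi_n-\Psi$ is a linear combination of $e^{2t}$, $e^{-2t}$ and $e^{-t}$ with coefficients $O_L(\Gamma_n^{-1/2})$. The same equations give

$$\Psi_n(0)=M_n/\Gamma_n+O_L(b_n/\Gamma_n+n^{-1/2}).$$

Let $\mathcal G_n$ be the event that these coefficients and $\|\hat K_{\pm,n}-K_\pm\|$ are all at most $\Gamma_n^{-1/4}$. It has overwhelming probability. On $\mathcal G_n$ and for large $n$, $\Psi_n'\ge J/2$ on a fixed interval around zero. That interval contains the unique root $\hat t_n=\log(\hat u_n/u)$, and $|\hat t_n|\le2|\Psi_n(0)|/J$.

Taylor's formula and the definition of $\hat H_n$ now give, on $\mathcal G_n$,

$$\hat t_n=-\frac{M_n}{J\Gamma_n}+O_L(b_n/\Gamma_n+n^{-1/2}),\qquad \hat H_n=H_{\hat t_n}+O_L(n^{-1/2}). \tag{21}$$

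On $\mathcal G_n$, the truncation in $\hat\Sigma_n$ is inactive for large $n$. On its complement, the error is at most $n+C$. Since $\Sigma$ is smooth, we conclude that

$$\hat\Sigma_n-\Sigma(H)=-\frac{M_n}{J\Gamma_n}\dot\Sigma(H)+O_L(b_n/\Gamma_n+n^{-1/2}).$$

The remainder has smaller order than $\Gamma_n^{-1/2}$. Lemma C.2(iii) and (7) complete the proof. ∎

## Appendix E. Proofs for Section 4

### E.1 Proof of Theorem 4.1

**Lower bounds.** By Lemma B.1, the score of $Q_t^n$ is a sum of martingale differences. Lemma A.1(iii) bounds its variance:

$$\mathcal I(t)=\mathbb E_{H_t}\sum_{m=1}^n\iota_{H_t}(P_{m-1})\le\rho(H_t)\,\mathcal R_n(H_t).$$

The van Trees inequality with $\psi(t)=\|\Sigma(H_t)\|$, together with (7), proves (a). For the lower bound in (b), apply (a) at an interior point of $\mathcal K$. Let $n\to\infty$, then let $h\to0$, and take the supremum over interior points.

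**Upper bound: pilot phase.** Fix $\varepsilon\in(0,1)$ and choose
$$\max\{\tfrac12,1-\kappa\}<\alpha<1,\qquad 0<a<\tfrac12\min\{\kappa,1-\kappa,1-\alpha\}.$$
Put $N=\lfloor n/4\rfloor$. Run (4) for $n-2N$ steps, at regret $O(n^{1-\alpha})=o(n^\kappa)$, and let $\tilde H$ be the resulting estimate of $H$. If $\tilde H$ lies outside a fixed compact neighborhood of $\mathcal K$ in $\mathcal H$, replace it by a fixed element of $\mathcal K$. We mark the eigenvalues, eigenvectors and principal projector of $\tilde H$ with tildes.

The map $(H,t)\mapsto H_t$ is a smooth local flow. By (21), with overwhelming probability there is a number $s$, namely $-\hat t_{n-2N}$, such that

$$|s|\le n^{-a},\qquad \|H-\tilde H_s\|+\|\tilde P-P_\star\|\le Cn^{a-1/2}. \tag{22}$$

The output below is bounded and the regret is always $O(n)$, so the complementary event is negligible. We condition on a pilot phase satisfying (22). All $o(1)$ terms are uniform.

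**Upper bound: exploration phase.** Choose $(j,i)$ attaining $\rho(\tilde H)$, and set

$$\theta^2=\frac{(1-\varepsilon)n^\kappa}{N(\tilde\lambda_j-\tilde\lambda_i)},\qquad v_\pm=\cos\theta\,\tilde q_j\pm\sin\theta\,\tilde q_i,\qquad w_\pm=\cos\theta\,\tilde q_i\mp\sin\theta\,\tilde q_j.$$

Query each of the projectors $\tilde P-\tilde q_j\tilde q_j^\top+v_\pm v_\pm^\top$ exactly $N$ times. Let $g=\tilde q_j^\top H\tilde q_j-\tilde q_i^\top H\tilde q_i$. By (22) and Lemma A.1(ii), this phase has regret

$$N\big(2r_H(\tilde P)+g\sin^2\theta\big)=O(n^{2a})+(1-\varepsilon+o(1))n^\kappa.$$

The total regret is therefore at most $n^\kappa$ for large $n$.

Each gradient $G$ reveals $w_\pm^\top Gv_\pm=(w_\pm^\top\xi)(v_\pm^\top\xi)$. This variable has mean $\cos(2\theta)\,\tilde q_i^\top H\tilde q_j\mp\frac12g\sin2\theta$ and variance $\tilde\lambda_i\tilde\lambda_j+o(1)$. Let $\bar Y_\pm$ be the two sample means. Then $\hat g=(\bar Y_--\bar Y_+)/\sin2\theta$ has mean $g$ and variance $(1+o(1))\tilde\lambda_i\tilde\lambda_j/(2N\theta^2)$.

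By (22), $g=e^s\tilde\lambda_j-e^{-s}\tilde\lambda_i+O(n^{a-1/2})$. Solve $e^x\tilde\lambda_j-e^{-x}\tilde\lambda_i=\hat g$ for $x$, and clip the solution to $[-n^{-a},n^{-a}]$ to obtain $\hat s$. Since $n^{2a-1}=o(n^{-\kappa})$, the mean value theorem gives

$$\mathbb E(\hat s-s)^2\le\frac{(1+o(1))\,\tilde\lambda_i\tilde\lambda_j}{2N\theta^2(\tilde\lambda_i+\tilde\lambda_j)^2}=\frac{1+o(1)}{(1-\varepsilon)\rho(H)\,n^\kappa}.$$

Output $T=\Sigma(\tilde H_{\hat s})$. By (7) and (22),
$$\|T-\Sigma(H)\|\le(\vartheta(H)+o(1))|\hat s-s|+Cn^{a-1/2}.$$
Taking second moments and then letting $\varepsilon\to0$ proves (b). ∎

### E.2 Proof of Proposition 4.2

Fix $h$ as in Theorem 4.1(a). Integration by parts gives $\mathbb E[\xi^0\nabla\log\varphi(\xi^0)^\top]=-I$, so the score (11) has mean $-\operatorname{tr}E=0$. Its variance is at most
$$e^{2h}\|E\|_F^2\;\mathbb E\|\xi^0\|^2\|\nabla\log\varphi(\xi^0)\|^2.$$
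Lemma A.1(ii) then gives $\mathcal I(t)\le C\mathcal R_n(t)$.

The gradient at $P_\star$ does not depend on $t$, so

$$\psi(t):=\operatorname{tr}\Sigma_t=\sum_{i,j}\frac{\mathbb E[(q_i^\top\xi^0)^2(q_j^\top\xi^0)^2]}{(e^t\lambda_j-e^{-t}\lambda_i)^2}.$$

This function has a strictly negative derivative on $[-h,h]$. Since $|\operatorname{tr}T-\psi(t)|\le p^2\|T-\Sigma_t\|$, the van Trees inequality proves the claim. ∎

### E.3 Proof of Proposition 4.3

(a) A tangent vector to the flag manifold consists of blocks $V^{ba}=P^bV^{ba}P^a$ with $a<b$. It moves the flag through the skew matrix $\sum_{a<b}(V^{ba}-(V^{ba})^\top)$ and has squared norm $\sum_{a<b}\|V^{ba}\|_F^2$. Differentiating the loss shows that its gradient has blocks $-(c_a-c_b)C^{ba}$, where $C^{ba}=P^b\xi\xi^\top P^a$.

The gradient thus reveals all off-diagonal blocks of $\xi\xi^\top$. For three distinct indices $a,b,b'$, almost surely,

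$$C^{aa}=\frac{C^{ab}C^{bb'}C^{b'a}}{\|C^{bb'}\|_F^2}.$$

When $s\ge3$, the gradient therefore determines $\xi\xi^\top$.

By compactness, the retraction is injective on tangent balls of a fixed radius. Moreover, $\gamma_n\|\xi_n\|^2\to0$ almost surely. Apply the local inverse retraction and the formula above to each step, returning zero when either is undefined. This recovers $\xi_n\xi_n^\top$ for all but finitely many $n$. The average of the recovered matrices is thus within $O(1/n)$ of $n^{-1}\sum_{m\le n}\xi_m\xi_m^\top$, almost surely.

(b) Oja's update is $Y=(X+\gamma_n\xi b^\top)B$, where $b=X^\top\xi$ and $B$ is upper triangular and invertible. With $P=XX^\top$,

$$P^\perp Y(X^\top Y)^{-1}=\frac{\gamma_n\,(P^\perp\xi)\,b^\top}{1+\gamma_n\|b\|^2}.$$

Almost surely, this determines the line through $b$, and hence $b_2/b_1$. The ratio of the second entry to the first in the first column of $X^\top Y$ is $\gamma_nb_1b_2/(1+\gamma_nb_1^2)$, which then determines $b_1^2$. We recover $b$ and $P^\perp\xi$ up to a common sign, and thus $\xi\xi^\top$.

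(c) By Lemma C.1 and Burkholder's inequality,
$$\tilde u_n:=-\frac2n\sum_{m\le n}f(P_{m-1},\xi_m)=u+O_L(n^{-1/2}+\Gamma_n/n)=u+O_L(n^{-1/2}).$$
By (19), $\tilde u_n\hat K_{+,n}+\tilde u_n^{-1}\hat K_{-,n}=H+O_{\mathbb P}(n^{-1/2})$. ∎
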